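\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\operatorname{D_{KL}}}
\newcommand{\NI}{\operatorname{NI}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp rates for the Fisher-Rao gradient flow in nonsmooth and unbounded entropic mean-field min-max games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
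\maketitle

\begin{abstract}
We determine how fast the Fisher-Rao gradient flow approaches the mixed Nash equilibrium of a convex-concave game regularized by relative entropy with weight $\sigma^2/2$. We prove well-posedness and convergence for payoffs that may be nondifferentiable and unbounded, with no warm start. If the derivative of the payoff is H\"older continuous at the equilibrium, with any exponent, and the initial log-density ratio is square integrable, then the KL divergence and the Nikaid\^o-Isoda error both decay at the optimal rate $e^{-\sigma^2t}$. The known rates, obtained under stronger hypotheses, were $e^{-\sigma^2t/2}$ and $e^{-\sigma^2t/4}$. We show that these two slower rates hold for Lipschitz payoffs, and that neither exponent can be improved in that class.
\end{abstract}

\section{Introduction}
Adversarial training problems are often modelled as zero-sum games in which each player chooses a probability measure \citep{DJMRB}. The Fisher-Rao (FR) gradient flow, also called the birth-death or replicator dynamics, looks for an equilibrium by reweighting pure strategies according to their current payoff. \citet{LMS} proved that this flow converges exponentially in entropy-regularized convex-concave games. Their payoff has bounded first and second flat derivatives, and their initial densities are bounded above and below relative to the reference measures.

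These hypotheses exclude the payoff $\iint x\cdot y\,\nu(\mathrm dx)\mu(\mathrm dy)$ on $\mathbb R^d$, hinge losses, Wasserstein penalties, and a Gaussian initialization different from a Gaussian reference. In this paper we treat all of these cases and find the optimal exponents. The exponents turn out to depend on whether the derivative of the payoff is continuous at the equilibrium.

\subsection{Notation and setup}
Let $\pi,\rho$ be reference probability measures on Borel sets $\X,\Y\subseteq\mathbb R^d$. We regard a pair $m=(\nu,\mu)$ of probability measures as one measure on the disjoint union $\Z=\X\sqcup\Y$, and call $\X,\Y$ the \emph{blocks}. Normalization, denoted by $\propto$, and centring are always done on each block separately. We write $p=(\pi,\rho)$, $\ip gm=\int g\dd m$ and
\[
\KL(m|m')=\KL(\nu|\nu')+\KL(\mu|\mu').
\]
Ratios of measures are Radon-Nikodym derivatives. The Hellinger distance is given by $\He^2(m,m')=\int(\sqrt m-\sqrt{m'})^2$, and $\He^2\le\KL$. We denote by $\osc g$ the larger of the essential oscillations of $g$ on the two blocks.

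Fix a measurable weight $w:\Z\to[1,\infty)$ and set $\|m\|=\int w\dd|m|$ and $|g|_w=\operatorname{ess\,sup}_p|g|/w$. The choice $w=1$ gives the total variation norm. Let $\M$ be the set of pairs $m\ll p$ with $\|m\|<\infty$, and let $\M_+$ consist of those equivalent to $p$. For $F:\M\to\mathbb R$ and $\sigma>0$, put $\tau=\sigma^2/2$ and consider
\begin{equation}\label{eq:game}
\min_\nu\max_\mu V^\sigma(\nu,\mu),\qquad V^\sigma(\nu,\mu)=F(\nu,\mu)+\tau\big(\KL(\nu|\pi)-\KL(\mu|\rho)\big),
\end{equation}
over strategies of finite relative entropy. The Nikaid\^o-Isoda (NI) error is
\[
\NI(m)=\sup_{\mu'}V^\sigma(\nu,\mu')-\inf_{\nu'}V^\sigma(\nu',\mu),
\]
and a mixed Nash equilibrium (MNE) is a pair with $\NI(m)=0$. Throughout, $\Phi(z)=e^z-1-z$.

\subsection{Fisher-Rao (mean-field birth-death) gradient flow}
Since $F$ need not be differentiable, we use subgradients. Let $\partial F(m)$ be the set of functions $g$ on $\Z$, centred under $p$ and with $|g|_w<\infty$, such that
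\begin{equation}\label{eq:sub}
F(\nu',\mu)-F(\nu,\mu')\ge\ip g{m'-m}\qquad\text{for all }m'=(\nu',\mu')\in\M.
\end{equation}
Adding two such inequalities gives monotonicity:
\begin{equation}\label{eq:mono}
\ip{g-g'}{m-m'}\ge0\qquad\text{for }g\in\partial F(m),\ g'\in\partial F(m').
\end{equation}
If a convex-concave $F$ has flat derivatives and $m\in\M_+$, then testing \eqref{eq:sub} with $m'=(1\pm\varepsilon\varphi)m$, for bounded $\varphi$ centred under $m$, shows that the only subgradient is the centred version of $(\frac{\delta F}{\delta\nu},-\frac{\delta F}{\delta\mu})$. The FR flow is
\begin{equation}\label{eq:flow}
\partial_tm_t=v_tm_t,\qquad v_t=-g_t-\tau\log\frac{m_t}{p}\ \text{ centred under }m_t,\qquad g_t\in\partial F(m_t).
\end{equation}
For differentiable $F$ this is the flow of \citet{LMS}. We define solutions through Duhamel's formula for $\log m_t$, which is also the basis of their construction.

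\begin{definition}
A curve $(m_t)$ on $[0,T]$ or $[0,\infty)$ is \emph{admissible with bound $B$} if
\begin{equation}\label{eq:duhamel}
m_t\propto m_0^{\,e^{-\tau t}}\,p^{\,1-e^{-\tau t}}\exp\Big(-\int_0^te^{-\tau(t-r)}g_r\dd r\Big)
\end{equation}
for a jointly measurable $g$ with $|g_t|\le Bw$. It \emph{solves} \eqref{eq:flow} if it is admissible on bounded intervals and $g_t\in\partial F(m_t)$ for almost every $t$.
\end{definition}

\subsubsection{Sketch of convergence proof for the FR gradient flow}
The following computation is formal, and Section \ref{sec:proof} makes it rigorous. We compare two solutions with each other. Monotonicity gives
\[
\frac{\mathrm d}{\mathrm dt}\KL(m_t|m_t')\le-\tau\big(\KL(m_t|m_t')+\KL(m_t'|m_t)\big)+\int v_t\,\Phi\Big(\log\frac{m_t'}{m_t}\Big)\dd m_t .
\]
The last term is at most $(\sup v_t)\KL(m_t|m_t')$, so uniqueness needs no second derivative of $F$. Now take $m_t'=m_{t+\delta}$ and let $\delta\to0$. The squared speed $I_t=\int v_t^2\dd m_t$ then satisfies
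\[
\frac{\mathrm d}{\mathrm dt}I_t\le-\sigma^2I_t+\int v_t^3\dd m_t .
\]
If the derivative of $F$ is continuous at the MNE, then $v_t$ becomes small and the cubic term is negligible. Since $I_t$ controls the NI error, we obtain the exponent $\sigma^2$. Without continuity, $v_t$ can stay of order one on small sets. Appendix \ref{app:example} uses this to construct slowly converging flows.

\subsection{Our contribution}
We prove existence, uniqueness and convergence of the FR flow under convexity-concavity, a Lipschitz condition and a tail condition. The exponential rates compare as follows.
\begin{center}
\begin{tabular}{llcc}
\hline
Payoff & Initial log-density ratio & KL & NI\\ \hline
Two bounded derivatives \citep{LMS} & bounded & $\sigma^2/2$ & $\sigma^2/4$\\
Lipschitz (Theorem \ref{thm:conv}(ii)) & integrable & $\sigma^2/2$ & $\sigma^2/4$\\
Derivative H\"older at the MNE (Theorem \ref{thm:conv}(iii)) & square integrable & $\sigma^2$ & $\sigma^2$\\ \hline
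\end{tabular}
\end{center}
The last two rows allow unbounded payoffs, and all four of their exponents are optimal. Under the hypotheses of the first row we obtain the exponent $\sigma^2$ with an explicit prefactor that is polynomial in $1/\sigma$.

\subsection{Related works}
The closest result is \citet[Theorems 2.2 and 2.3]{LMS}, which builds on the study of mean-field minimization by \citet{LiuMS}. We reuse their Lyapunov function $\KL(m^*|m_t)$, where $m^*$ is the MNE, for the slower rates. The same function appears in finite dimensions in \citet{GP} and \citet{LPS}. For regularized matrix games, \citet{CWC} bound the KL divergence and the duality gap of extragradient methods by multiples of $(1-\eta\tau)^n$, where $\eta$ is the step size. This corresponds to the exponent $\sigma^2/2$. \citet{BEVZ} analyse an entropic Mirror-Prox method for monotone problems over measures on a compact set.

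For sampling, where there is no interaction, the flow is explicit and the doubled exponent is known. \citet{LLN} came arbitrarily close to it, \citet{LSW} weakened the conditions on the initialization, and \citet{DP} found the exact asymptotics. For the Wasserstein descent-ascent flow, convergence holds locally \citep{SSMC,WC} and can fail globally \citep{MP}.

Several of our tools have classical counterparts. Comparing a solution with its time shift is standard for monotone flows in Hilbert space \citep{Brezis}, where there is no cubic term. Our uniqueness proof combines the relative entropy method \citep{Dafermos} with a truncation in the manner of \citet{Yudovich}. The realization of monotone data by a saddle function goes back to \citet{Krauss}; see \citet{KGK} for convex-concave interpolation.

\section{Main results}
We work under two assumptions.

\begin{assumption}[Convexity-concavity and Lipschitz continuity]\label{as:F}
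The function $F$ is convex in $\nu$ and concave in $\mu$, and there is $L>0$ such that
\[
|F(m)-F(m')|\le L(\|m\|+\|m'\|)\,\|m-m'\|\qquad\text{for all }m,m'\in\M.
\]
\end{assumption}

\begin{assumption}[Support and tails]\label{as:init}
The initial pair $m_0$ is equivalent to $p$, and $\int e^{\lambda w}\dd(p+m_0)<\infty$ for every $\lambda>0$.
\end{assumption}

When $w=1$, the first assumption asks for Lipschitz continuity in total variation, and the tail condition is void. Equivalence of $m_0$ and $p$ is necessary for convergence, because the flow preserves null sets and the MNE is equivalent to $p$.

\begin{theorem}\label{thm:exist}
Let Assumptions \ref{as:F} and \ref{as:init} hold. Then \eqref{eq:game} has a unique MNE $m^*$, and $m^*\propto e^{-g^*/\tau}p$ for some $g^*\in\partial F(m^*)$. The flow \eqref{eq:flow} has a unique solution on $[0,\infty)$ starting from $m_0$, and this solution is admissible on all of $[0,\infty)$.
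\end{theorem}

The rates depend on the initial log-density ratio and on the modulus of continuity of $\partial F$ at the single point $m^*$:
\[
\ell=\log\frac{m_0}{m^*},\qquad
\omega(\delta)=\sup\big\{|g-g^*|_w:\ m\in\M_+,\ \|m-m^*\|\le\delta,\ g\in\partial F(m)\big\}.
\]
We abbreviate $D_t=\KL(m^*|m_t)$ and $K_t=\KL(m_t|m^*)$. Note that $D_0<\infty$ if and only if $\ell\in L^1(m^*)$.

\begin{theorem}\label{thm:conv}
Let Assumptions \ref{as:F} and \ref{as:init} hold. Below, $C$ is a constant independent of $t$.
\begin{enumerate}
\item[(i)] As $t\to\infty$, each of $\|m_t-m^*\|$, $K_t$ and $\NI(m_t)$ tends to zero.
\item[(ii)] If $\ell\in L^1(m^*)$, then $D_t\le e^{-\sigma^2t/2}D_0$ for $t\ge0$, and $\NI(m_t)\le Ce^{-\sigma^2t/4}$ for $t\ge1$.
\item[(iii)] If $\ell\in L^2(m^*)$ and $\omega(\delta)=O(\delta^\alpha)$ as $\delta\to0$ for some $\alpha\in(0,1]$, then
\[
D_t+K_t+\NI(m_t)\le Ce^{-\sigma^2t}\qquad\text{for }t\ge1.
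\]
If $\ell\in L^2(m^*)$, $w$ is bounded and only $\omega(\delta)\to0$, the left side is at most $e^{-\sigma^2t+o(t)}$.
\item[(iv)] Let $w=1$, let $\ell$ be bounded, and suppose $\osc(g-g^*)\le\Lambda\|m-m^*\|$ for all $m\in\M_+$ and $g\in\partial F(m)$. Set $B_\sigma=1+\osc\ell+12\Lambda\sqrt{D_0}/\sigma^2$. Then
\[
\frac{\sigma^2}{2}K_t\le\NI(m_t)\le8\sigma^2B_\sigma^4\,e^{-\sigma^2t}\qquad\text{for }t\ge\frac4{\sigma^2}\log B_\sigma.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Assumptions 1--4 of \citet{LMS} imply the hypotheses of (iii) and (iv), with $w=1$, $\alpha=1$ and $\Lambda$ equal to twice their largest bound on second derivatives. In their setting $D_0\le2\osc\ell=O(\sigma^{-2})$, so $B_\sigma=O(\sigma^{-3})$ as $\sigma\to0$.

For new examples, take $w(z)=1+|z|$ and let the references and initial strategies be arbitrary nondegenerate Gaussians. Then $|\ell|$ grows at most quadratically and $\ell\in L^2(m^*)$. Part (iii) applies to $F=\iint f\dd\nu\dd\mu$ for any measurable $f$ with $|f(x,y)|\le Cw(x)w(y)$. It still applies after adding $|\ip\varphi\nu-a|^{1+\alpha}$ with $|\varphi|\le Cw$. Parts (i) and (ii) also allow adding a hinge loss $(1-\ip\varphi\nu)^+$, or the distance $W_1(\nu,\bar\nu)$ to a measure with finite first moment.
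\end{remark}

The exponent $\sigma^2$ is already optimal for $F=0$. In that case $m_t\propto\exp(e^{-\tau t}\ell)\,p$. For bounded $\ell\ne0$, each of $D_t$, $K_t$ and $\NI(m_t)/\tau$ is asymptotic to $\frac12(\operatorname{Var}_\pi\ell+\operatorname{Var}_\rho\ell)e^{-\sigma^2t}$, as in \citet{DP}. Our last theorem shows that both exponents in (ii) are optimal, even from a warm start.

\begin{theorem}\label{thm:sharp}
Let $\X=\Y=[0,1]$, let $\pi,\rho$ be uniform and let $w=1$. For all $\sigma,\varepsilon>0$ there are a payoff $F$ satisfying Assumption \ref{as:F} and an initial pair with $\log(m_0/p)$ bounded such that, for all large $t$,
\[
\min\{D_t,K_t\}\ge e^{-(\sigma^2/2+\varepsilon)t},\qquad\NI(m_t)\ge e^{-(\sigma^2/4+\varepsilon)t}.
\]
\end{theorem}

The Lipschitz constant of this payoff depends on $\sigma$ and $\varepsilon$. Theorems \ref{thm:exist} and \ref{thm:sharp} are proved in Appendices \ref{app:tech} and \ref{app:example}.

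\section{Proof of Theorem \ref{thm:conv}}\label{sec:proof}
Since $m^*\propto e^{-g^*/\tau}p$, formula \eqref{eq:duhamel} says that $h_t=\log(m_t/m^*)$ satisfies
\begin{equation}\label{eq:h}
h_t=\ell_t-\psi_t-c_t,\qquad\ell_t=e^{-\tau t}\ell,\qquad\psi_t=\int_0^te^{-\tau(t-r)}(g_r-g^*)\dd r,
\end{equation}
where $c_t$ is constant on each block. The velocity $v_t=\partial_th_t$ is $-(g_t-g^*+\tau h_t)$ centred under $m_t$. We also record that $w$ has all exponential moments under $m^*$. Hence the entropy inequality gives
\begin{equation}\label{eq:ent}
\|m\|\le\lambda^{-1}\KL(m|q)+C_\lambda\qquad\text{for all }\lambda>0,\ q\in\{p,m^*\}.
\end{equation}

We need four lemmas. The first two are proved in Appendix \ref{app:tech}.

\begin{lemma}[Bounds on the NI error]\label{lem:NI}
Every $m$ of finite relative entropy satisfies
\[
\tau\KL(m|m^*)\le\NI(m)\le\tau\KL(m|m^*)+C\|m-m^*\|,
\]
where $C$ depends on $m$ only through an upper bound for $\|m\|$. If moreover $m\in\M_+$, $g\in\partial F(m)$, and $v$ is $-g-\tau\log(m/p)$ centred under $m$, then $\NI(m)\le\tau\int\Phi(v/\tau)\dd m$.
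\end{lemma}

\begin{lemma}[Admissible curves]\label{lem:adm}
The following hold uniformly over admissible curves with a given bound.
\begin{enumerate}
\item[(a)] We have $|c_t|\le C$, $|h_t-\ell_t|\le Cw$ and $m_t\le e^{Cw}(m^*+m_0)$, with $C$ depending on the curve only through a bound for $|\psi_t|_w$. The maps $t\mapsto m_t$ have a common modulus of continuity in $\|\cdot\|$.
\item[(b)] For almost every $t$, $v_t\le Cw+\tau\ell_t^-+\tau K_t$. Also $\int_0^tK_r\dd r\le C(1+t)$.
\item[(c)] Let $W_t=w+|\ell_t|$. For every $t_1>0$ there are $a,C>0$ such that $\int e^{aW_t}\dd m_t\le C$ for all $t\ge t_1$, and $|v_t|\le CW_t$ for almost every $t\ge t_1$.
\end{enumerate}
\end{lemma}

For $t$ in a compact interval $[t_1,t_2]\subset(0,\infty)$ and $k\ge0$, the density $(w+|\ell|)^km_t$ is dominated by $(w+|\ell|)^ke^{Cw}(e^{\ell_{t_1}}+e^{\ell_{t_2}})m^*$. This is integrable because
\begin{equation}\label{eq:dom}
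|\ell|^ke^{s\ell}\le C_{k,s}(1+e^\ell)\qquad\text{for }0<s<1.
\end{equation}
This domination justifies differentiating integrals against $m_t$ for $t>0$.

\begin{lemma}[Entropy identities]\label{lem:id}
The following relations hold for almost every $t$, and the differentiated functions are locally absolutely continuous for $t>0$.
\begin{enumerate}
\item[(a)] Let $(m_t)$ be a solution, and let $q\in\M$ have $q/m^*$ bounded and $\ell\in L^1(q)$. Then $\KL(q|m_t)$ is continuous at $t=0$, and
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\KL(q|m_t)&=\ip{g_t-g^*+\tau h_t}{q-m_t}\\
&\le\ip{g_t-g^*}{q-m^*}+\tau\big(\KL(q|m^*)-\KL(q|m_t)-K_t\big).
\end{align*}
\item[(b)] Let $(m_t)$ be admissible, and let $(m_t')$ be admissible or a forward time shift of $(m_t)$. With $z_t=\log(m_t'/m_t)$,
\[
\frac{\mathrm d}{\mathrm dt}\KL(m_t|m_t')=-\ip{g_t-g_t'}{m_t-m_t'}-\tau\big(\KL(m_t|m_t')+\KL(m_t'|m_t)\big)+\int v_t\Phi(z_t)\dd m_t .
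\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $\KL(q|m_t)=\KL(q|m^*)-\ip{h_t}q$ and use \eqref{eq:h}. The derivative is $\ip{v_t}{m_t-q}$, which is the stated identity. The inequality follows from \eqref{eq:mono} and $\ip{h_t}{m_t}=K_t$.

For (b), use $\ip{v_t}{m_t}=\ip{v_t'}{m_t'}=0$. The derivative of $-\ip{z_t}{m_t}$ is
\[
-\ip{v_tz_t}{m_t}-\ip{v_t'}{m_t}=\ip{v_t-v_t'}{m_t-m_t'}+\int v_t(e^{z_t}-1-z_t)\dd m_t.
\]
It remains to note that $v_t-v_t'=-(g_t-g_t')+\tau z_t$ up to a constant on each block.
\end{proof}

\begin{lemma}[Speed inequality]\label{lem:speed}
Let $(m_t)$ be a solution and $I_t=\int v_t^2\dd m_t$. For all $t_1<t$ in a subset of $(0,\infty)$ of full measure,
\[
e^{2\tau t}I_t\le e^{2\tau t_1}I_{t_1}+\int_{t_1}^te^{2\tau r}\int v_r^3\dd m_r\dd r.
\]
\end{lemma}
\begin{proof}
Take $m_r'=m_{r+\delta}$, so that $z_r=\int_r^{r+\delta}v_s\dd s$. Put
\[
E_r=\KL(m_r|m_r')=\int\Phi(z_r)\dd m_r,\qquad\tilde E_r=\KL(m_r'|m_r)=\int(z_re^{z_r}-e^{z_r}+1)\dd m_r.
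\]
Lemma \ref{lem:id}(b) and \eqref{eq:mono} give
\[
e^{2\tau t}E_t\le e^{2\tau t_1}E_{t_1}+\int_{t_1}^te^{2\tau r}\Big(\tau(E_r-\tilde E_r)+\int v_r\Phi(z_r)\dd m_r\Big)\dd r.
\]
The integrands defining $E_r$ and $\tilde E_r$ both equal $z_r^2/2+O(|z_r|^3e^{|z_r|})$. By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $r$ we have $z_r/\delta\to v_r$ almost everywhere on $\Z$. Since $W_r$ decreases in $r$, Lemma \ref{lem:adm}(c) gives $|z_r|\le C\delta W_r$. Multiply the inequality by $2/\delta^2$ and let $\delta\to0$. The exponential moment in Lemma \ref{lem:adm}(c) permits dominated convergence, first on $\Z$ and then in $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By Theorem \ref{thm:exist}, Lemma \ref{lem:adm} applies on $[0,\infty)$.

\emph{Step 1: Proof of (i) and (ii).}
We have $u\log u-u+1\le(1+\log^+u)|u-1|$ for $u>0$. Hence, for $t\ge1$,
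\[
\|m_t-m^*\|+K_t\le\int(w+1+h_t^+)\dd|m_t-m^*|\le C\He(m_t,m^*).
\]
The last step uses the Cauchy-Schwarz inequality, Lemma \ref{lem:adm}(c), and the fact that $m^*\le m_t$ where $h_t>0$. Lemma \ref{lem:NI} now yields
\begin{equation}\label{eq:He}
\|m_t-m^*\|+K_t+\NI(m_t)\le C\He(m_t,m^*)\qquad(t\ge1).
\end{equation}
Let $q_n$ be $m^*$ conditioned on $\{|\ell|\le n\}$ on each block. Lemma \ref{lem:id}(a) and Gronwall's inequality give
\[
\limsup_{t\to\infty}\KL(q_n|m_t)\le C\|q_n-m^*\|+\KL(q_n|m^*).
\]
The right side tends to zero as $n\to\infty$. The triangle inequality gives $\He(m_t,m^*)\to0$, which proves (i). If $\ell\in L^1(m^*)$, we may take $q=m^*$ and obtain $D_t\le e^{-\tau t}D_0$. Together with \eqref{eq:He}, this proves (ii).

\emph{Step 2: Pointwise estimates under the hypotheses of (iii).}
Let $t\ge1$ and
\[
\varepsilon_t=\omega(\|m_t-m^*\|)+|\psi_t|_w+e^{-\tau t}.
\]
Step 1 gives $\|m_t-m^*\|\le Ce^{-\tau t/2}$. By \eqref{eq:h}, $\varepsilon_t\to0$, and $\varepsilon_t\le Ce^{-\alpha\tau t/2}$ in the H\"older case. The velocity is $-\tau\ell_t+\tau\psi_t-(g_t-g^*)$ centred under $m_t$. Moreover,
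\[
\int|\ell|\dd m_t\le\int\ell^-e^{Cw}\dd m^*+C\int e^{Cw}\dd m_0\le C.
\]
Thus $|v_t+\tau\ell_t|\le C\varepsilon_tw$ for almost every $t$. Put $e_t=C\varepsilon_t\min\{t,\sup w\}$. In both cases of (iii) we have $e_t\to0$, and in the H\"older case $\int_1^\infty e_t\dd t<\infty$. For some $C_1\ge1$,
\begin{equation}\label{eq:good}
|v_t+\tau\ell_t|\le e_t,\qquad|h_t-\ell_t|\le C_1\qquad\text{on }A_t=\{w\le t\}.
\end{equation}
The mass $(m_t+m^*)(A_t^c)$ decays faster than any exponential. We also have $\Phi(z)\le e^z+|z|$, $e^{v_t/\tau}m_t\le e^{Cw}m^*$ and $|h_t|\le|\ell|+Cw$. The Cauchy-Schwarz inequality and Lemma \ref{lem:adm}(c) therefore give
\begin{equation}\label{eq:bad}
\int_{A_t^c}\big(|v_t|^3+\Phi(v_t/\tau)\big)\dd m_t+\int_{A_t^c}\Phi(h_t)\dd m^*\le Ce^{-3\tau t}.
\end{equation}

\emph{Step 3: Decay of the speed.}
At each point of $A_t$, either $v_t\le2e_t$ or $v_t\le2\tau\ell_t^-$. Hence $v_t^3\le2e_tv_t^2+(2\tau\ell_t^-)^3$ there, and \eqref{eq:good} and \eqref{eq:bad} give
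\[
\int v_t^3\dd m_t\le2e_tI_t+C\int(\ell_t^-)^3e^{-\ell_t^-}\dd m^*+Ce^{-3\tau t}.
\]
The substitution $s=e^{-\tau t}$ shows that
\[
\int_0^\infty e^{2\tau t}(\ell_t^-)^3e^{-\ell_t^-}\dd t=\frac1\tau\int_0^1(\ell^-)^3e^{-s\ell^-}\dd s\le\frac{\ell^2}\tau,
\]
which is $m^*$-integrable. By Lemma \ref{lem:speed} and Gronwall's inequality, for almost every $t\ge2$,
\[
I_t\le C\,\Gamma_te^{-2\tau t},\qquad\Gamma_t=\exp\Big(2\int_1^te_r\dd r\Big).
\]
Here $\Gamma_t=e^{o(t)}$, and $\Gamma_t$ is bounded in the H\"older case.

\emph{Step 4: Proof of (iii).}
Let $t$ be so large that $e_t\le\tau/2$. Where $v_t\le\tau$, we have $\Phi(v_t/\tau)\le v_t^2/\tau^2$. On $A_t\cap\{v_t>\tau\}$, \eqref{eq:good} gives $\ell_t^->1/2$ and $\Phi(v_t/\tau)m_t\le e^{v_t/\tau+h_t}m^*\le Cm^*$. By Lemma \ref{lem:NI}, \eqref{eq:bad} and Chebyshev's inequality,
\[
\tau K_t\le\NI(m_t)\le I_t/\tau+Cm^*(\ell_t^->1/2)+Ce^{-3\tau t}\le C\,\Gamma_te^{-2\tau t}
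\]
for almost every large $t$. The bound extends to every large $t$, because $t\mapsto m_t$ is continuous and $\NI$ is a supremum of lower semicontinuous functions.

Finally, $D_t=\int\Phi(h_t)\dd m^*$ and $K_t=\int(h_te^{h_t}-e^{h_t}+1)\dd m^*$. Where $h_t\ge-2C_1$, the first integrand is at most $e^{2C_1}$ times the second, as one sees by comparing second derivatives in the variable $e^{h_t}$. On $A_t\cap\{h_t<-2C_1\}$ we have $\ell_t^->C_1$, so $\Phi(h_t)\le|h_t|\le2\ell_t^2$. With \eqref{eq:bad}, this gives $D_t\le CK_t+Ce^{-2\tau t}$. On bounded subintervals of $[1,\infty)$ all three quantities are bounded by Step 1. This proves (iii).

\emph{Step 5: Proof of (iv).}
Pinsker's inequality and (ii) give $\osc(g_t-g^*)\le2\Lambda\sqrt{D_0}\,e^{-\tau t/2}$. Hence $\tau\osc\psi_t\le4\Lambda\sqrt{D_0}\,e^{-\tau t/2}$. As $v_t$ is centred,
\[
|v_t|\le\osc v_t\le\tau B_\sigma e^{-\tau t/2}=\tau e^{-\tau(t-t_0)/2},\qquad t_0=\frac2\tau\log B_\sigma.
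\]
For almost every $t>t_0$ we thus have $I_t\le2\tau^2$ and $\int v_t^3\dd m_t\le\tau e^{-\tau(t-t_0)/2}I_t$. Lemma \ref{lem:speed} with $t_1\downarrow t_0$ and Gronwall's inequality give $I_t\le2e^2\tau^2B_\sigma^4e^{-2\tau t}$. Since $v_t\le\tau$, Lemma \ref{lem:NI} gives $\tau K_t\le\NI(m_t)\le I_t/\tau$. We conclude by $e^2<8$ and lower semicontinuity.
\end{proof}

\appendix
\section{Technical results and proofs}\label{app:tech}

\subsection{Subgradients and existence of the MNE}
We use two standard facts. The Hahn-Banach sandwich theorem says that if a continuous convex function on a Banach space dominates a proper concave function, then a continuous affine function lies between them. The minimax theorem \citep{Sion} gives a saddle point, on a product of compact convex sets, for a real function that is convex and lower semicontinuous in the first variable and concave and upper semicontinuous in the second.

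\begin{lemma}\label{lem:sub}
For $m\in\M_+$, the set $\partial F(m)$ is nonempty, and its elements satisfy $|g|_w\le2L(1+\|p\|)\|m\|$. There is an MNE $m^*$, and $m^*\propto e^{-g^*/\tau}p$ for some $g^*\in\partial F(m^*)$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:sub} splits into one subgradient inequality for each player. We treat the first player, the second being symmetric.

\emph{Step 1: Subgradients.} Convexity along a segment and Assumption \ref{as:F} near its endpoint give, for all $m\in\M$ and all $\nu'$,
\[
F(\nu',\mu)\ge F(\nu,\mu)-2L\|m\|\,\|\nu'-\nu\|.
\]
Consequently
\[
\tilde F(u)=\inf_{\nu'}\big\{F(\nu',\mu)+2L(\|m\|+1)\|u-\nu'\|\big\}
\]
is convex and Lipschitz on $L^1(w\pi)$. It is at most $F(\cdot,\mu)$ on probability measures, with equality within distance one of $\nu$. Any subgradient of $\tilde F$ at $\nu$, once centred, is the required function on $\X$.

Now let $m\in\M_+$ and $g\in\partial F(m)$. Testing with $(1\pm\varepsilon\varphi)\nu$, for bounded $\nu$-centred $\varphi$, gives $|\ip g\xi|\le2L\|m\|\|\xi\|$ for $\xi=\varphi\nu$. Such $\xi$ are dense among the elements of $L^1(w\pi)$ of mass zero. Since $\ip gu=\ip g{u-u(\X)\pi}$ for every $u\in L^1(w\pi)$, the bound on $|g|_w$ follows.

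\emph{Step 2: A saddle point.} If $\KL(\nu|\pi)\le R$, then $\int_Aw\dd\nu\le\lambda^{-1}(R+\log\int e^{\lambda w\mathbf 1_A}\dd\pi)$ for all $A$ and $\lambda>0$. By the Dunford-Pettis theorem, the closed convex set $\{\KL(\cdot|\pi)\le R\}$ is weakly compact in $L^1(w\pi)$. Convex lower semicontinuous functions are weakly lower semicontinuous. Thus $V^\sigma$ has a saddle point $m^R$ on the product of this set and its analogue on $\Y$. From $V^\sigma(\nu^R,\rho)\le V^\sigma(\pi,\mu^R)$ and a subgradient at $p$, we get
\[
\tau\KL(m^R|p)\le F(\pi,\mu^R)-F(\nu^R,\rho)\le C(1+\|m^R\|).
\]
By \eqref{eq:ent}, $\KL(m^R|p)$ is bounded independently of $R$. For large $R$ both constraints are slack, so convexity-concavity makes $m^*=m^R$ an MNE.

\emph{Step 3: The Gibbs form.} Construct $\tilde F$ at $m^*$. Then $\nu^*$ is a local, hence global, minimizer of $\tilde F+\tau\KL(\cdot|\pi)$ over probability measures. The sandwich theorem gives a function $g^*$ with $|g^*|_w<\infty$, which we centre, such that
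\[
F(\nu,\mu^*)-F(\nu^*,\mu^*)\ge\ip{g^*}{\nu-\nu^*}\ge\tau\big(\KL(\nu^*|\pi)-\KL(\nu|\pi)\big).
\]
The first inequality says that $g^*$ is a subgradient. The second says that $\nu^*$ minimizes $\ip{g^*}\nu+\tau\KL(\nu|\pi)$, so $\nu^*\propto e^{-g^*/\tau}\pi$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:NI} and \ref{lem:adm}}
\begin{proof}[Proof of Lemma \ref{lem:NI}]
By definition, $\NI(m)$ is the supremum over $m'$ of
\begin{equation}\label{eq:gap}
F(\nu,\mu')-F(\nu',\mu)+\tau\big(\KL(m|p)-\KL(m'|p)\big).
\end{equation}
The entropy term equals $\tau(\KL(m|m^*)-\KL(m'|m^*))-\ip{g^*}{m-m'}$. Taking $m'=m^*$ and using \eqref{eq:sub} at $m^*$ gives the lower bound. For any $m'$, Assumption \ref{as:F} and \eqref{eq:sub} give
\[
F(\nu,\mu')-F(\nu',\mu)\le\ip{g^*}{m^*-m'}+C(1+\|m'\|)\|m-m^*\|.
\]
So \eqref{eq:gap} is at most $\tau\KL(m|m^*)-\tau\KL(m'|m^*)+C(1+\|m'\|)\|m-m^*\|$. Applying \eqref{eq:ent} to $m'$ with $\lambda$ large proves the first upper bound.

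Finally, $F(\nu,\mu')-F(\nu',\mu)\le\ip g{m-m'}$ for $g\in\partial F(m)$. By the Gibbs variational principle, $\NI(m)\le\tau\KL(m|\hat m)$, where $\hat m\propto e^{-g/\tau}p\propto e^{v/\tau}m$. As $v$ is centred,
\[
\KL(m|\hat m)=\log\int e^{v/\tau}\dd\nu+\log\int e^{v/\tau}\dd\mu\le\int\Phi(v/\tau)\dd m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:adm}]
We have $|\psi_t|+|\partial_t\psi_t|\le Cw$ and $\min\{1,e^\ell\}\le e^{\ell_t}\le1+e^\ell$. On each block $e^{c_t}=\int e^{\ell_t-\psi_t}\dd m^*$, so Assumption \ref{as:init} gives the bounds in (a). By dominated convergence, $s\mapsto e^{s\ell}$ is continuous, hence uniformly continuous, from $[0,1]$ to $L^1(e^{Cw}m^*)$. With $|\psi_t-\psi_r|\le C|t-r|w$, this gives the common modulus of continuity.

By \eqref{eq:dom}, $c_t$ is locally Lipschitz for $t>0$. Differentiating \eqref{eq:h} gives
\[
v_t=-(g_t-g^*+\tau h_t)-(\dot c_t+\tau c_t).
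\]
Since mass is conserved, on $\X$ we have
\[
-(\dot c_t+\tau c_t)=\ip{g_t-g^*}{\nu_t}+\tau\KL(\nu_t|\nu^*),
\]
and likewise on $\Y$. The first term on the right is bounded. This gives the upper bound on $v_t$ in (b), and integration in time gives the bound on $\int_0^tK_r\dd r$.

For (c), choose $a\in(0,1]$ with $(1+a)e^{-\tau t_1}\le1$. Then $e^{a|\ell_t|+\ell_t}\le1+e^\ell$ for $t\ge t_1$, and (a) gives the exponential moment. In particular $K_t$ is bounded for $t\ge t_1$, and $|v_t|\le CW_t$ follows.
\end{proof}

\subsection{Existence and uniqueness of the FR flow}
\begin{proof}[Proof of Theorem \ref{thm:exist}]
Lemma \ref{lem:sub} gives an MNE, and the lower bound in Lemma \ref{lem:NI} shows that it is unique.

\emph{Step 1: An a priori bound.} Consider any solution on $[0,T]$. Lemma \ref{lem:sub} and \eqref{eq:ent} give $|g_t-g^*|_w\le C_0(1+K_t)$, with $C_0$ independent of the solution. Let $q$ be $m^*$ conditioned on $\{|\ell|\le n\}$ on each block, with $n$ so large that $C_0\|q-m^*\|\le\tau/2$. By Lemma \ref{lem:id}(a), $y_t=\KL(q|m_t)$ satisfies $y_0<\infty$ and
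\[
\dot y_t+\tau y_t+\tfrac\tau2K_t\le\tfrac\tau2+\tau\KL(q|m^*).
\]
Hence $\int_0^te^{-\tau(t-r)}K_r\dd r$ is bounded. It follows that $|\psi_t|_w\le B_0$, with $B_0$ independent of $t$, $T$ and the solution. Lemmas \ref{lem:adm}(a) and \ref{lem:sub} then bound $\|m_t\|$ and $|g_t|_w$ independently of $t$ and $T$.

\emph{Step 2: Stability and uniqueness.} Let $(m_t)$ and $(m_t')$ be admissible on $[0,T]$ with the same bound, and suppose that
\begin{equation}\label{eq:almost}
\ip{g_t-g_t'}{m_t-m_t'}\ge-\varepsilon\qquad\text{for almost every }t.
\end{equation}
Put $E_t=\KL(m_t|m_t')=\int\Phi(z_t)\dd m_t$. The term $\ell_t$ cancels in $z_t$, so $|z_t|\le Cw$. By dominated convergence, $E$ is continuous at $0$, where it vanishes. For $U_t=w+\ell_t^-$, Lemma \ref{lem:adm}(a) gives $\int e^{U_t/2}\Phi(z_t)\dd m_t\le C$. Splitting at $U_t=R$, we get
\[
\int U_t\Phi(z_t)\dd m_t\le RE_t+Ce^{-R/4}\qquad\text{for every }R>0.
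\]
Lemmas \ref{lem:id}(b) and \ref{lem:adm}(b) now give $\dot E_t\le\varepsilon+(C_2R+\tau K_t)E_t+Ce^{-R/4}$. On an interval starting at $t_0$ and of length at most $1/(8C_2)$, Gronwall's inequality yields
\[
E_t\le Ce^{R/8}\big(E_{t_0}+\varepsilon+e^{-R/4}\big).
\]
If $E_{t_0}+\varepsilon<1$, optimizing over $R$ gives $E_t\le C(E_{t_0}+\varepsilon)^{1/2}$. Finitely many such intervals cover $[0,T]$. Thus $\sup_{t\le T}E_t\to0$ as $\varepsilon\to0$, uniformly over such pairs of curves. Two solutions satisfy \eqref{eq:almost} with $\varepsilon=0$, so they coincide.

\emph{Step 3: An approximation scheme.} Suppose a solution is given on $[0,T_0]$, where $T_0=0$ is allowed. Extend it by \eqref{eq:duhamel}, taking $g_t^n$ on each successive interval of length $1/n$ to be a fixed subgradient at the value of $m^n$ at the left endpoint. As long as $|\psi^n_t|_w\le B_0+1$, Lemmas \ref{lem:adm}(a) and \ref{lem:sub} give $|g_t^n-g^*|_w\le C_3$, and hence $|\psi_t^n|_w\le B_0+C_3(t-T_0)$. The curves $m^n$ are therefore admissible with a common bound on $[0,T]$, where $T=T_0+1/C_3$.

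By \eqref{eq:mono} at the grid points and the common modulus of continuity, $m^n$ and $m^k$ satisfy \eqref{eq:almost} with $\varepsilon\to0$ as $n,k\to\infty$. The Cauchy-Schwarz inequality gives $\|m_t^n-m_t^k\|\le C\He(m_t^n,m_t^k)$. By Step 2, $m_t^n$ converges in $\|\cdot\|$, uniformly in $t$, to some $m_t$.

\emph{Step 4: The limit is a solution.} Along a subsequence, $g^n/w$ converges weakly-$*$ in $L^\infty([0,T]\times\Z)$ to some $g/w$, with $g_t$ centred under $p$. For each $t$, $\psi_t^n/w$ then converges weakly-$*$ to the corresponding $\psi_t/w$. On the other hand, $-\psi_t^n-c_t^n=h_t^n-\ell_t$ is bounded by $Cw$ and converges in $p$-measure to $\log(m_t/m^*)-\ell_t$. The constants $c_t^n$ are bounded. Comparing the two limits proves \eqref{eq:h}, and hence \eqref{eq:duhamel}.

Fix $m'\in\M$ and integrate \eqref{eq:sub} for the scheme over a measurable set of times. Uniform convergence of $m^n$ and weak-$*$ convergence of $g^n$ allow passage to the limit. So \eqref{eq:sub} holds for $(m_t,g_t)$ and this $m'$ at almost every $t$. Using a countable dense set of $m'$, we conclude that $g_t\in\partial F(m_t)$ for almost every $t$.

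The step $1/C_3$ does not depend on $T_0$, so the solution extends to $[0,\infty)$. It is admissible there by Step 1.
\end{proof}

\section{Example: slow convergence for a Lipschitz min-max game}\label{app:example}
To prove Theorem \ref{thm:sharp}, we first construct a trajectory and then a payoff that generates it. The trajectory has a travelling front, which slows down the KL divergence, and a sequence of rapidly oscillating bursts, which keep the NI error large.

A \emph{profile} on a measure space is a family of functions $(h_t)_{t\ge0}$ that is uniformly bounded, uniformly Lipschitz in $t$ and right differentiable in $t$. We put $g_t=-\partial_th_t-\tau h_t$, $h_\infty=g_\infty=0$, and
\[
Q(t,t')=\int(g_{t'}-g_t)(e^{h_{t'}}-e^{h_t}),\qquad0\le t<t'\le\infty.
\]

\begin{lemma}[Interpolation]\label{lem:interp}
Let $\X=\Y$, $\pi=\rho$ and $w=1$. Let $(h_t)$ be a profile on $(\X,\pi)$ such that each $\nu_t=e^{h_t}\pi$ is a probability measure and $Q\ge0$. Then there is $F$ satisfying Assumption \ref{as:F} for which $m^*=p$, $g^*=0$, and $(\nu_t,\nu_t)$ solves \eqref{eq:flow}.
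\end{lemma}
\begin{proof}
Let $|g_t|\le L$ for all $t$, and define
\[
F(\nu,\mu)=\inf\Big\{\sum_ia_i\ip{g_{t_i}}{\nu_{t_i}-\mu}+L\Big\|\nu-\sum_ia_i\nu_{t_i}\Big\|\Big\}.
\]
The infimum runs over finitely many times $t_i\in[0,\infty]$ and weights $a_i\ge0$ summing to one. This function is finite, $L$-Lipschitz in each variable, convex in $\nu$ and concave in $\mu$. Using a single time gives $F(\nu_t,\mu)\le\ip{g_t}{\nu_t-\mu}$. Since $Q\ge0$, we have $\ip{g_{t_i}}{\nu_{t_i}-\nu_t}\ge\ip{g_t}{\nu_{t_i}-\nu_t}$, and hence $F(\nu,\nu_t)\ge\ip{g_t}{\nu-\nu_t}$. So the centred pair $(g_t,g_t)$ belongs to $\partial F(\nu_t,\nu_t)$. For $t=\infty$ this identifies the MNE. For finite $t$, integrating $\partial_th_t=-\tau h_t-g_t$ gives \eqref{eq:duhamel}.
\end{proof}

For the rest of this section, fix $\beta\in(\tau,2\tau)$ and $H\in(0,1/2)$ such that
\begin{equation}\label{eq:param}
\beta<\tau+\varepsilon,\qquad\beta(\tfrac12+H)<\tfrac\tau2+\varepsilon.
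\end{equation}

\begin{lemma}[The front]\label{lem:front}
Let $\zeta(x)=k\max\{-1,\min\{x,0\}\}$. For $k$ large there is $c>0$ such that the profile $h_t(a)=\zeta(t-a)$ on $((0,\infty),\beta e^{-\beta a}\mathrm da)$ satisfies $Q(t,t')\ge ce^{-\beta t}\min\{t'-t,1\}^2$.
\end{lemma}
\begin{proof}
Let $\delta=t'-t\in(0,\infty]$ and $z(x)=\zeta(x+\delta)-\zeta(x)\ge0$. Then $Q(t,t')=\beta e^{-\beta t}q(\delta)$, where integration by parts gives
\begin{align*}
q(\delta)&=-\int_{-\infty}^0(z'+\tau z)(1-e^{-z})e^{\zeta(x+\delta)+\beta x}\dd x\\
&=\int_{-\infty}^0\Big[\big(\beta+\zeta'(x+\delta)\big)\Phi(-z)-\tau z(1-e^{-z})\Big]e^{\zeta(x+\delta)+\beta x}\dd x.
\end{align*}
Take $k>\max\{4\tau,\beta/(\beta-\tau)\}$, so that in particular $k>2$. The constants below do not depend on $k$. There are three regions.
\begin{itemize}
\item For $x+\delta<-1$, the bracket vanishes.
\item For $-1<x+\delta<0$, it is at least $\frac k2\Phi(-z)$, because $z(1-e^{-z})\le2\Phi(-z)$ for $z\ge0$.
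\item For $-\delta<x<0$, we have $z=k\min\{|x|,1\}$, and the bracket is at least $\max\{-\tau z^2,(\beta-\tau)z-\beta\}$.
\end{itemize}
Negative values thus occur only in the third region, for $|x|\le C/k$. Their total contribution is at least $-Ck^{-1}\min\{k\delta,1\}^2$. If $\delta\le1$, then $z\ge\min\{k\delta,1\}$ for $-1/k<x+\delta<0$, and this interval contributes at least $c\min\{k\delta,1\}^2$. If $\delta>1$, the interval $(-1,-1/2)$ contributes at least $\frac12e^{-\beta}((\beta-\tau)k/2-\beta)$ for large $k$. In both cases, $q(\delta)\ge c'\min\{\delta,1\}^2$ once $k$ is large.
\end{proof}

The bursts consist of pulses with the shape given by the next lemma. The function $T$ will come from the cubic term of Lemma \ref{lem:speed}. It allows the frequency of the pulses to increase while $Q$ stays nonnegative.

\begin{lemma}[The pulse]\label{lem:pulse}
There are $\varphi\in C_c^\infty(\mathbb R)$ and $\gamma,c>0$ such that the functions
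\[
S(x)=\frac12\int\big(\varphi(y+x)-\varphi(y)\big)^2\dd y,\qquad
T(x)=\int\big((\varphi\varphi')(y+x)-(\varphi\varphi')(y)\big)\big(\varphi(y+x)-\varphi(y)\big)\dd y
\]
satisfy $HS(x)-xS'(x)+T(x)/\gamma\ge c\min\{x^2,1\}$ for all $x$.
\end{lemma}
\begin{proof}
Take $\varphi=\varphi_0+\gamma\varphi_1$ with $\varphi_0,\varphi_1\in C_c^\infty(\mathbb R)$ as follows. The function $\varphi_0$ is even and supported in $[-1,1]$, with $\int\varphi_0^2=1$. The function $\varphi_1$ is odd, with $\varphi_1(y)=y$ on $[-3,3]$ and $\varphi_1'\ge-H/2$ everywhere. Put $A(x)=\int\varphi_0(y)\varphi_0(y+x)\dd y$, so that $S=1-A$ at $\gamma=0$. Integration by parts gives
\[
T(x)=\frac12\int\varphi(y)^2\big(\varphi'(y+x)+\varphi'(y-x)\big)\dd y,
\]
which vanishes at $\gamma=0$ by parity. Parity also gives $\int y\varphi_0(y)\varphi_0(y+x)\dd y=-xA(x)/2$. Differentiating this identity, we find that the coefficient of $\gamma$ in $T$ is
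\[
\int\varphi_0(y)^2\varphi_1'(y+x)\dd y-A(x)-xA'(x).
\]
Thus $P_\gamma=HS-xS'+T/\gamma$ is a polynomial in $\gamma$, with constant term
\[
P_0(x)=H(1-A(x))-A(x)+\int\varphi_0(y)^2\varphi_1'(y+x)\dd y.
\]
This equals $(1+H)(1-A(x))$ for $|x|\le2$, and it is at least $H/2$ for $|x|\ge2$. Since $A(x)<1$ for $x\ne0$ and $A''(0)<0$, we get $P_0\ge2c\min\{x^2,1\}$. The other coefficients of $P_\gamma$ are smooth, even, bounded and zero at $x=0$, so they are $O(\min\{x^2,1\})$. It suffices to take $\gamma$ small.
\end{proof}

Let $\varphi$ be supported in $[-N,N]$, and set $\lambda=2\tau/H$ and $\kappa=2/(3\gamma)$. Let $\mathbb P$ be the law of a variable $\xi$ equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\kappa\,\mathbb E\xi^3=1/\gamma$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. For parameters $\theta_0,\eta>0$ and an integer $j\ge1$, define
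\[
R(\theta)=\frac{\eta e^{-\beta j/2}\theta^{-H}}{1+\theta e^{-\beta j/2}},\qquad n_j(a)=\frac{a^2R(a)^2}{\kappa^2},\qquad\theta(t)=\theta_0e^{\lambda(t-j)}.
\]
The $j$-th \emph{burst} is $h_t=\log(1+u_t)$ on $[1,\infty)\times\{2,-1/2\}$, with the measure $n_j(a)\dd a\,\mathbb P(\mathrm d\xi)$, where
\[
u_t(a,\xi)=\chi(t-j)\,\frac{\kappa\xi}{a}\,\frac{R(\theta(t))}{R(a)}\,\varphi(\theta(t)-a).
\]
Note that $u_t$ does not depend on $\eta$. We write $Q_j$ for the function $Q$ of this burst.

\begin{lemma}[The bursts]\label{lem:burst}
For $\theta_0$ large, $|u_t|\le1/2$ and $|\partial_tu_t|\le C$. Moreover $Q_j(t,t')\ge0$ if $t\ge j+1$, and
\[
Q_j(t,t')\ge-C\eta^2e^{-\beta j}\min\{t'-t,1\}^2\qquad\text{if }t<j+1.
\]
The constants $\theta_0$ and $C$ are independent of $j$ and $\eta$.
\end{lemma}
\begin{proof}
The function $G(\theta)=-\theta R'(\theta)/R(\theta)$ satisfies $H\le G\le H+1$ and $|G'|\le1/\theta$. So for large $\theta$ and $|\theta-a|\le3N$, the function $R(\theta)/R(a)-1$ and its first two derivatives in $\theta$ are $O(1/\theta)$, uniformly in $j$ and $\eta$. As $\dot\theta=\lambda\theta$, the bounds on $u_t$ and $\dot u_t$ follow. We split
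\begin{equation}\label{eq:split}
g_t=-\dot u_t+\frac{u_t\dot u_t}{1+u_t}-\tau\log(1+u_t).
\end{equation}

\emph{Step 1: Overlapping supports.} Let $t\ge j+1$, $\theta=\theta(t)$ and $x=\theta(t')-\theta\le2N$. Let $\Delta$ denote the increment from $t$ to $t'$, and let subscripts $1,2$ denote evaluation at $\theta$ and $\theta+x$. The choice of $n_j$ gives exactly
\begin{equation}\label{eq:L2}
\int(\Delta u)^2=(R_1-R_2)^2\int\varphi^2+2R_1R_2S(x).
\end{equation}
Apply $-\frac12(\partial_t+\partial_{t'})$ and use $(\partial_t+\partial_{t'})x=\lambda x$. This gives
\begin{align*}
-\int\Delta\dot u\,\Delta u&=\lambda(R_1-R_2)(G_1R_1-G_2R_2)\int\varphi^2+\lambda R_1R_2\big((G_1+G_2)S-xS'\big)\\
&\ge R_1^2\big(2\lambda HS-\lambda xS'-Cx^2/\theta\big),
\end{align*}
where we used $S\ge0$ and $S+|xS'|\le Cx^2$. For the other two terms of \eqref{eq:split}, only $a\in[\theta-N,\theta+3N]$ contributes. There $n_j(a)=\kappa^{-2}\theta^2R_1^2(1+O(1/\theta))$, and the mean value theorem gives
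\[
\Delta u,\ \Delta\log(1+u)=\frac{\kappa\xi}\theta\big(\Delta\varphi+O(x/\theta)\big),\qquad
\Delta\frac{u\dot u}{1+u}=\frac{\lambda\kappa^2\xi^2}\theta\big(\Delta(\varphi\varphi')+O(x/\theta)\big).
\]
These two terms therefore contribute $R_1^2(\lambda T/\gamma-2\tau S+O(x^2/\theta))$ to $Q_j$. Since $2\tau=\lambda H$,
\[
Q_j(t,t')\ge R_1^2\big(\lambda(HS-xS'+T/\gamma)-Cx^2/\theta\big).
\]
By Lemma \ref{lem:pulse}, this is nonnegative for $\theta_0$ large.

\emph{Step 2: Disjoint supports.} For $t\ge j+1$, the same expansions and $\int\varphi^2\varphi'=0$ give
\[
Q_j(t,\infty)=\int g_tu_t=R_1^2\Big((\lambda G_1-\tau)\int\varphi^2+O(1/\theta)\Big)\ge0
\]
for $\theta_0$ large, because $\lambda G_1\ge2\tau$. If $x>2N$, the supports at times $t$ and $t'$ are disjoint. Then $Q_j(t,t')=Q_j(t,\infty)+Q_j(t',\infty)\ge0$.

\emph{Step 3: Switching on.} Fix $\theta_0$ as required above and such that $\theta(j+2)-\theta(j+1)>2N$. Up to time $j+2$, the functions $u$ and $g$ are bounded and Lipschitz in time, uniformly in $j$ and $\eta$. They are supported in $\{a\le\theta_0e^{2\lambda}+N\}$, a set of measure at most $C\eta^2e^{-\beta j}$. This proves the claim when $t<j+1$ and $t'\le j+2$. If $t<j+1$ and $t'>j+2$, then $t'-t>1$ and the supports are disjoint. By Step 2, $Q_j(t,t')\ge Q_j(t,\infty)\ge-C\eta^2e^{-\beta j}$.
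\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: Placing each burst on a space of finite mass.} Since $y^{1-H}\le1+y$ for $y\ge0$, we have $n_j\le b_j:=\eta^2\kappa^{-2}e^{-\beta Hj}$. Let $(s_i)_{i\ge1}$ be independent random variables. The law of $s_i$ is $b_j^{-1}n_j(a)\dd a\,\mathbb P(\mathrm d\xi)$ on $[i,i+1)\times\{2,-1/2\}$, with the remaining probability on an extra point where $u_t=0$. Let $\Omega_j$ be their product space, scaled to have mass $b_j$, and set
\[
e^{h_t}=\prod_{i\ge1}\big(1+u_t(s_i)\big)\qquad\text{on }\Omega_j.
\]
At any time, at most $2N+2$ of the intervals $[i,i+1)$ meet the support of $u_t$. So this is a profile, with bounds uniform in $j$. Each factor has mean one because $\mathbb E\xi=0$, and hence $\int_{\Omega_j}e^{h_t}=b_j$. Both $h_t$ and $g_t$ are sums over $i$. By independence, the function $Q$ of this profile equals $Q_j$. For the same reason,
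\begin{equation}\label{eq:KLburst}
\int_{\Omega_j}e^{h_t}\Phi(h_{t'}-h_t)=\int\Big((1+u_t)\log\frac{1+u_t}{1+u_{t'}}-u_t+u_{t'}\Big)\ge\frac13\int(u_{t'}-u_t)^2,
\end{equation}
where the last two integrals are with respect to the measure of the burst.

\emph{Step 2: Assembling the game.} Let $\Omega$ be the disjoint union of the following pieces.
\begin{itemize}
\item The front of Lemma \ref{lem:front}, scaled to have mass $b=(\beta/\tau-1)/4<1/4$.
\item The spaces $\Omega_j$, with $\eta$ so small that $\sum_jb_j\le1/4$.
\item One point carrying the remaining mass, which is at least $1/2$.
\end{itemize}
On the front, $\int(1-e^{h_t})=b'e^{-\beta t}$ for some $b'\in(0,b]$. On the last point, set $e^{h_t}=1+u$ with $u=b''e^{-\beta t}$, choosing $b''\le2b$ so that $\int_\Omega e^{h_t}=1$. At this point $g_t=\beta u/(1+u)-\tau\log(1+u)$, which is increasing in $u$ for $0\le u\le\beta/\tau-1$. Its contribution to $Q$ is therefore nonnegative. Lemmas \ref{lem:front} and \ref{lem:burst} give
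\[
Q(t,t')\ge\Big(cbe^{-\beta t}-C\eta^2\sum_{j>t-1}e^{-\beta j}\Big)\min\{t'-t,1\}^2\ge0
\]
once $\eta$ is small enough. The space $\Omega\times[0,1]$ is an atomless standard Borel probability space, so it is isomorphic to $[0,1]$ modulo null sets. Lemma \ref{lem:interp} now gives a game with MNE $p$ and solution $m_t=(\nu_t,\nu_t)$, and $h_0$ is bounded.

\emph{Step 3: The KL divergences.} We have $D_t=\int\Phi(h_t)\dd p$ and $K_t=\int(h_te^{h_t}-e^{h_t}+1)\dd p$, with nonnegative integrands. On the front, $h_t=-k$ on a set of mass $be^{-\beta(t+1)}$. Hence $\min\{D_t,K_t\}\ge ce^{-\beta t}$.

\emph{Step 4: The NI error.} Fix $t$. Lemma \ref{lem:id}(a), \eqref{eq:sub} and convexity of the entropy give, for almost every $r$,
\[
\frac{\mathrm d}{\mathrm dr}\KL(m_t|m_r)=\ip{g_r+\tau h_r}{m_t-m_r}\le V^\sigma(\nu_t,\nu_r)-V^\sigma(\nu_r,\nu_t)\le\NI(m_t).
\]
Therefore $\NI(m_t)\ge\delta^{-1}\KL(m_t|m_{t+\delta})$ for every $\delta>0$.

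For large $t$, consider the burst with index $j=\lfloor t/(1+\beta/(2\lambda))\rfloor$. Then $t\ge j+1$, and $\theta=\theta(t)$ satisfies $\theta_0\le\theta e^{-\beta j/2}\le\theta_0e^{\lambda+\beta/2}$. Take $\delta=2N/(\lambda\theta)$, so that $\theta(t+\delta)-\theta>2N$. The functions $u_t$ and $u_{t+\delta}$ have disjoint supports, and \eqref{eq:KLburst} gives $\KL(m_t|m_{t+\delta})\ge\frac13R(\theta)^2\int\varphi^2$. Consequently
\[
\NI(m_t)\ge c\,\theta R(\theta)^2\ge c'e^{-\beta(1/2+H)j}\ge c'e^{-\beta(1/2+H)t}.
\]
The inequalities in \eqref{eq:param} are strict, so both bounds of the theorem hold for all large $t$.
\end{proof}

\end{document}
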